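\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Threshold for Globally Optimal Circumferential Coverage in Slender Annulus Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliding partition bars balance the workload of agents in an annulus, but it has been unclear whether the resulting deployment can compete with partitions of arbitrary shape. This note answers the question for the quadratic cost in slender regions. The answer depends on $\beta=2\sigma/\ell$, where $\sigma$ is the standard deviation of the workload across the region and $\ell$ is the spacing of the agents along it. In a straight periodic corridor with any fixed cross-sectional workload, equally spaced perpendicular bars are globally optimal among all equal-workload partitions if $\beta\le1$. This holds for every number $N$ of agents, and the condition is necessary when $N$ is even. The same threshold governs smooth planar annuli of bounded width whose length is proportional to $N$, provided that $N$ is large. Every optimal partition consists of straight bars if $\beta<1$ everywhere, and none does if $\beta>1$ somewhere. In the first case, a nearest-neighbor law that slides and tilts the bars converges exponentially from any ordered placement. Its final cost exceeds the global minimum by $O(N^{-k})$ for every $k$, and equals it under rotational symmetry. For a uniform density, the threshold is a width of $\sqrt3$ spacings.
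\end{abstract}

\section{Introduction}\label{sec:intro}
Borders, ring roads and the surroundings of large obstacles are closed bands that are much longer than they are wide. A team that monitors such a band has to share the workload evenly and keep every point close to the agent responsible for it. The natural deployment is a single file, with the band cut crosswise into one piece per agent. Since the coverage cost is non-convex, it is not evident when this deployment is the best one.

Most coverage algorithms come with local guarantees. Voronoi-based descent reaches centroidal configurations~\cite{cor04}, and weighted diagrams add workload constraints~\cite{cor10,pav11}. For the equal-workload Lloyd iteration, \cite{mer21} bounds the cost from well-separated starts and exhibits critical points that are worse than the optimum by arbitrarily large factors, while \cite{por24} proves convergence to a critical point for subanalytic densities. On convex regions, the best iterate of a Langevin search approaches the global minimum almost surely~\cite{gu26}, but this does not describe the minimizer. Exact minimizers appear to be known only in special situations, such as one dimension, two agents in a square~\cite{gu26}, and regions that admit a regular hexagonal tiling~\cite{fej72,bou14}. For hollow regions, \cite{zhai23} balances the workload with rotating bars and searches for the best partition of that form. Zhai~\cite{zhai26} removes the common center by letting normal bars slide along the inner boundary of an annulus. Related cross-cuts are used on surfaces with holes~\cite{feng26} and in networks of corridors~\cite{guo26}.

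These bar-based methods prescribe the shape of the subregions in advance. They do not determine whether anything is lost by that choice, or how many agents a band can hold before the single file should be abandoned. The present note compares bars with \emph{all} measurable equal-workload partitions, for the quadratic cost. Its contributions are the following.
\begin{enumerate}
\item In a straight periodic corridor of any dimension and any fixed cross-sectional workload, perpendicular bars are proved to be exact global minimizers whenever $2\sigma\le\ell$. For an even number of agents, they are therefore globally optimal as long as they are locally optimal (Theorem~\ref{th:flat}).
\item For large teams in smooth slender annuli, with variable curvature, width and density, the same threshold decides whether the optimal partitions are made of bars. It also decides whether the normal bars of~\cite{zhai26} are asymptotically optimal (Theorem~\ref{th:annulus}).
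\item For those annuli below the threshold, one extra state per bar yields a distributed law whose final cost matches the global minimum to all orders in $1/N$ (Theorem~\ref{th:control}).
\end{enumerate}
The instability above the threshold is a zigzag, analogous to those of ion chains~\cite{fis08} and principal curves~\cite{duc96}, and it is easy to detect. The difficulty is to exclude every distant competitor all the way up to the threshold. This is done by an inequality for sequences in Hilbert space (Lemma~\ref{lem:key}).

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:tech} contains the analysis and the controller. Section~\ref{sec:case} works out uniform densities, and Section~\ref{sec:con} concludes.

{\sl Notation:} $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is a Hilbert norm, $x^+=\max\{x,0\}$, and $[x]_b$ is the point of $[-b,b]$ nearest to $x$. The positive constants $c$ and $C$ may change from line to line and never depend on $N$.

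\section{Problem Formulation}\label{sec:prob}
Consider $N\ge2$ agents $\dot p_i=u_i$ in a region $\Omega$ with workload density $\rho$. A \emph{configuration} consists of a measurable partition $\Omega_1,\dots,\Omega_N$ of $\Omega$ and points $p_1,\dots,p_N$ of the ambient space. Null sets are ignored, and for topological statements a subregion is identified with the support of its workload. The problem is
\begin{equation}\label{opt}
J^*=\min\ J,\qquad J=\sum_{i=1}^N\int_{\Omega_i}|q-p_i|^2\rho(q)\,dq,\qquad\text{s.t.}\quad m_1=\dots=m_N,
\end{equation}
where $m_i=\int_{\Omega_i}\rho$. A configuration is \emph{balanced} if it satisfies the constraint, and \emph{optimal} if it also attains $J^*$. Subregions need not be connected. Two classes of regions are studied.

A \emph{straight periodic corridor} is the flat space $(\R/N\ell\Z)\times\R^n$, with points $(x,z)$ and workload $dx\,\nu(dz)$. Here $\nu$ is any compactly supported probability measure with mean zero. Write $\E$ for integration against $\nu$ and $\sigma^2$ for the largest eigenvalue of its covariance, and put $\beta=2\sigma/\ell$.

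A \emph{slender annulus} is built from three fixed $C^\infty$ data. These are a simple closed plane curve $\gamma$ with arc length $s\in\R/\Z$ and outward normal $\n$, a width $w(s)>0$, and a profile $\varrho(s,z)>0$ on $0\le z\le w(s)$. The curve need not be convex. For large $N$, set
\begin{equation}\label{region}
\Omega=\{N\gamma(s)+z\n(s):0\le z\le w(s)\},\qquad \rho(N\gamma(s)+z\n(s))=\varrho(s,z).
\end{equation}
Up to scale, this is a band of width $w/N$ around $\gamma$, so the width is comparable to the spacing. Let $\sigma(s)$ be the standard deviation of $z$ under the normalized density $\varrho(s,\cdot)$, and define
\[
a(s)=\int_0^{w(s)}\varrho(s,z)\,dz,\quad \bar a=\int_0^1a(s)\,ds,\quad \ell(s)=\frac{\bar a}{a(s)},\quad \beta(s)=\frac{2\sigma(s)}{\ell(s)},\quad \beta^*=\max_s\beta(s).
\]
The balanced workload is $\bar a+O(1/N)$, so $\ell(s)$ is the limiting spacing of a single file near $s$.

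A \emph{bar} is a straight segment in $\Omega$ that joins the two boundary curves. The \emph{normal bar} at $s$ is obtained by fixing $s$ in \eqref{region}. Given $s_1<\dots<s_N<s_{N+1}=s_1+1$, let $m_i$ be the workload between the normal bars at $s_i$ and $s_{i+1}$, with cyclic indices. Up to orientation and a rescaling of the gain $\kappa_s>0$, the partition law of~\cite{zhai26} is
\begin{equation}\label{slide}
\dot s_i=\kappa_s(m_i-m_{i-1}).
\end{equation}
Let $J^\perp$ denote the cost of any one of its equilibria, with the agents at the centroids.

\section{Technical Analysis}\label{sec:tech}
The first two lemmas treat straight corridors. The next four reduce a slender annulus to straight strips.

\subsection{Key lemmas}

\begin{lemma}\label{lem:key}
Let $(\eta_k)_{k\in\Z}$ be a sequence in a real Hilbert space, put $v_k=\|\eta_k\|^2$, and suppose that for all $k$
\begin{equation}\label{hyp}
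d_k:=1+\tfrac12(v_{k-1}+v_{k+1})-v_k\ge0,\qquad \langle\eta_k-\eta_{k-1},\eta_k-\eta_{k+1}\rangle\le1.
\end{equation}
Then the numbers $g_k=\|\eta_k+\eta_{k-1}\|^2-(v_k-v_{k-1})^2$ have the following properties.
\begin{itemize}
\item[1)] If the sequence is $N$-periodic, then $\sum_{k=1}^Ng_k\ge0$.
\item[2)] If $i<j$ and $v_i,v_j\le\frac14$, then $\sum_{k=i+1}^jg_k\ge0$.
\item[3)] If the sequence is bounded, then $\sum_{k=i+1}^jg_k\ge-C$ for all $i<j$, with $C$ depending only on $\sup_kv_k$.
\end{itemize}
\end{lemma}

\begin{proof}
The argument is of discharging type. Regard $g_k$ as the weight of an edge with ends $\eta_{k-1}$ and $\eta_k$. We divide each weight between its ends so that the two shares received by any $\eta_k$ have a nonnegative sum.

For an edge with ends $\eta$ and $\zeta$, write
\[
u=\|\eta\|,\quad r=\|\zeta\|,\quad \mu=\langle\eta,\zeta\rangle,\quad B=u^2(1+r^2-u^2),\quad Q=B+\mu,
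\]
and define $B'$ and $Q'$ by exchanging $u$ and $r$. The weight of the edge is $g=Q+Q'$. Call the end of smaller norm \emph{lower}, taking the smaller index in a tie. If $\zeta$ is lower, then $B'\ge r^2$, and $\zeta$ receives
\begin{equation}\label{share}
0\ \text{ if } r\le\tfrac12,\qquad \min\{(Q')^+,B'\}\ \text{ if }\tfrac12<r\le1,\qquad Q'\ \text{ if } r>1.
\end{equation}
The upper end receives the rest.

Now fix $\eta=\eta_k$, which may be lower or upper on each of its edges. Subscripts $\pm$ refer to $\zeta=\eta_{k\pm1}$. With $y=\eta_{k-1}+\eta_{k+1}$, the definition of $d_k$ and the second inequality in \eqref{hyp} give
\begin{equation}\label{master}
B_-+B_+=2u^2d_k,\qquad d_k+\mu_-+\mu_+\ge\tfrac12\|y\|^2.
\end{equation}

\emph{Case 1: $u\le\frac12$.} A share of $\eta$ is $0$ if $\eta$ is lower. Otherwise $r\le u$, and the share is $g\ge(u-r)^2(1-(u+r)^2)\ge0$.

\emph{Case 2: $u>1$.} If $r>1$, the share is $Q$. If $r\le1$, it is at least $g-B'=B+2\mu$ and at least $g-(Q')^+=Q+\min\{Q',0\}$. When $r_-,r_+\le1$, the two shares therefore total at least
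\[
2u^2d_k+2(\mu_-+\mu_+)\ge0,
\]
by \eqref{master} and $d_k\ge0$. Suppose instead that, say, $r_+>1$. We have $Q_-+Q_+\ge\frac12\|y\|^2$ for the same reasons, so only the situation $r=r_-\le1$ with $Q'_-<0$ remains. Since $\mu\ge-ru$,
\[
Q'_-\ge(ru-\tfrac12)^2-(r^2-\tfrac12)^2.
\]
As $ru\ge r^2$, negativity forces $r^2<\frac12$. Moreover $\frac12-r^2\le(1-r)/\sqrt2$, because $r^2-r/\sqrt2\ge-\frac18>\frac12-\frac1{\sqrt2}$. Since $\|y\|\ge1-r$, we get $Q'_-\ge-\frac12\|y\|^2$, and the total is again nonnegative.

\emph{Case 3: $\frac12<u\le1$.} Put $\alpha=2u-1$ and $\hat\eta=\eta/u$. For each neighbor $\zeta$, let
\[
G=\|\zeta+(2-u)\hat\eta\|^2-1=r^2+(1-u)(3-u)+\frac{2(2-u)}{u}\,\mu .
\]
By \eqref{master},
\[
G_-+G_+=2(d_k+\mu_-+\mu_+)+4(1-u)\langle y,\hat\eta\rangle+4(1-u)^2\ge\|y+2(1-u)\hat\eta\|^2\ge0 .
\]
As $G_\pm\ge-1$, also $\min\{G_-,1\}+\min\{G_+,1\}\ge0$. It thus suffices to show that each share of $\eta$ is at least $\alpha^2\min\{G,1\}$. We use four estimates, in which $G$, $Q$ and $g$ are viewed as affine functions of $\mu$.

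(a) \emph{If $\mu\ge0$, then $\alpha^2G\le B+2\mu$.} From $\alpha\le u^2$ and $u(2-u)\le1$ we obtain
\[
\alpha^2\le u^2,\qquad \alpha^2(3-u)\le u^2(1+u),\qquad \alpha^2(2-u)\le u .
\]
Now compare $\alpha^2G$ with $u^2r^2+(1-u)u^2(1+u)+2\mu$ term by term.

(b) \emph{If $r\le u$, then $\alpha^2G\le g$.} The difference $g-\alpha^2G$ is nondecreasing in $\mu$, since $\alpha^2(2-u)\le u$. At $\mu=-ru$, with $\Delta=u-r\in[0,1]$, it equals
\[
(\Delta-\alpha)^2\,[\alpha(2-\alpha)+\Delta(2-\Delta)]\ge0 .
\]

(c) \emph{If $\frac12<r\le u$ and $\mu\le0$, then $\alpha^2G\le Q$.} By (a), it is enough to check $\mu=-ru$. There, with $S=u+r\in(1,2]$,
\[
G=-(S-1)(3-S)\le-(S-1),\qquad Q=-u(u-r)(uS-1).
\]
If $uS\le1$, then $Q\ge0\ge G$. Otherwise $2u^2>1$, which implies $u\le2\alpha$. Together with $u-r\le\alpha/2$ and $uS-1\le S-1$, this gives $Q\ge-\alpha^2(S-1)$.

(d) \emph{If $r\ge u$ and $\mu\le0\le G$, then $\alpha^2G\le Q$.} By (a), it is enough to check $Q\ge0$ at the zero of $G$. With $\lambda=u/(4-2u)\le u^2$, the value of $Q$ there is
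\[
u^2(1+r^2-u^2)-\lambda\,[r^2+(1-u)(3-u)].
\]
This is nondecreasing in $r$ and equals $\lambda(2u-1)(3-2u)\ge0$ at $r=u$.

Suppose that $\eta$ is upper. If $\zeta$ receives nothing, (b) applies. Otherwise $r>\frac12$, and by \eqref{share} the share of $\eta$ is $B+2\mu$ for $\mu\ge0$ and $Q$ for $\mu\le0$, so (a) or (c) applies. Suppose next that $\eta$ is lower. Its share $\min\{Q^+,B\}$ is nonnegative, which suffices if $G\le0$. If $\mu\ge0$, the share is $B\ge u^2\ge\alpha^2$. If $\mu<0<G$, it is $Q^+$, and (d) applies. This settles Case 3.

Adding the shares over a period proves 1). The sum in 2) and 3) consists of both shares of $\eta_{i+1},\dots,\eta_{j-1}$ and one share each of $\eta_i$ and $\eta_j$. The last two are bounded in terms of $\sup_kv_k$, and they are nonnegative in Case 1.
\end{proof}

In the next lemma the spacing is $\ell=1$, so that $\beta=2\sigma$, and the Hilbert space is $L^2(\nu)$.

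\begin{lemma}\label{lem:cost}
Let $\eta_k(z)$ be bounded functions with $\E\eta_k=0$ and $\eta_k-\eta_{k-1}\ge-1$. Under $dx\,\nu(dz)$, the set
\begin{equation}\label{walls}
A_k=\{(x,z)\in\R\times\R^n:\ k-1+\eta_{k-1}(z)\le x\le k+\eta_k(z)\}
\end{equation}
has unit workload, and its centroid $(x_k,h_k)$ satisfies $x_{k+1}-x_k=d_k$ and $h_k=\E[z(\eta_k-\eta_{k-1})]$. Its cost about the centroid is $\frac1{12}+\E|z|^2+e_k+\Phi_k-\Phi_{k-1}$, where $\Phi_k=\E[\frac13\eta_k^3+|z|^2\eta_k]$ and
\begin{equation}\label{excess}
e_k=\tfrac12(v_k+v_{k-1})-\tfrac14(v_k-v_{k-1})^2-|h_k|^2\ \ge\ \tfrac14g_k+\tfrac14(1-\beta^2)\|\eta_k-\eta_{k-1}\|^2 .
\end{equation}
If $x_k$ is nondecreasing in $k$, then \eqref{hyp} holds.
\end{lemma}

\begin{proof}
Integration in $x$ shows that the first and second moments of $x-k+\frac12$ over $A_k$ are
\[
\tfrac12(v_k-v_{k-1})\qquad\text{and}\qquad \tfrac1{12}+\tfrac12(v_k+v_{k-1})+\tfrac13\E[\eta_k^3-\eta_{k-1}^3].
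\]
The slice of $A_k$ at $z$ has length $\lambda_k=1+\eta_k-\eta_{k-1}$, so the moments of $z$ are $\E[z\lambda_k]$ and $\E[|z|^2\lambda_k]$. The identities follow. The inequality in \eqref{excess} combines the parallelogram law with the Cauchy--Schwarz bound $|h_k|\le\sigma\|\eta_k-\eta_{k-1}\|$. Finally, the two conditions in \eqref{hyp} say that $x_{k+1}\ge x_k$ and that $\E[\lambda_k\lambda_{k+1}]\ge0$.
\end{proof}

In particular, let $z_1$ be the coordinate of $z$ along a direction of largest variance. For small $\varepsilon>0$, the zigzag
\begin{equation}\label{zigzag}
\eta_k=(-1)^k\varepsilon z_1\qquad\text{has}\qquad e_k=\varepsilon^2\sigma^2(1-\beta^2).
\end{equation}
The following facts are standard; see \cite{aur98} and \cite[Prop.~2.5]{gu26}.

\begin{lemma}\label{lem:power}
For a nonzero integrable planar density of bounded support, an optimal configuration exists. In any such configuration the $p_i$ are the centroids and are distinct, and there are weights $\psi_j$ such that $\Omega_i$ is the set where $|q-p_j|^2-\psi_j$ is smallest for $j=i$. For a fixed number of agents, the optimal cost is continuous under $L^1$ convergence of such densities with uniformly bounded supports.
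\end{lemma}

\begin{proof}
After normalizing the total workload, $\sqrt{J^*}$ is the quadratic Wasserstein distance from $\rho$ to the set of measures $\frac1N\sum_i\delta_{p_i}$. This gives existence and continuity. Optimality in $p_i$ makes it the centroid. If $p_i=p_j$, bisecting $\Omega_i\cup\Omega_j$ by a line and using the two new centroids lowers the cost. For distinct points, the optimal assignment with prescribed workloads is unique and is a power diagram~\cite{aur98}.
\end{proof}

In a slender annulus, an \emph{arc of length $R$} is the part of $\Omega$ in which $Ns$ ranges over an interval of length $R$. It is all of $\Omega$ if $R\ge N$. Since $\gamma$ is smooth and simple, a subset of $\Omega$ of diameter at most $R$, with $R\ge1$, lies in an arc of length $CR$.

\begin{lemma}\label{lem:bounded}
For large $N$, every optimal configuration in a slender annulus satisfies $D:=\max_i\max_{q\in\Omega_i}|q-p_i|\le C$.
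\end{lemma}

\begin{proof}
As in the $L^\infty$ transport estimate of~\cite{bou07}, one long displacement forces a large cost nearby. Suppose that $D$ is large and is attained at $q_0\in\Omega_i$.

Normal bars give $J^*\le CN$, so $\operatorname{dist}(p_i,\Omega)\le C\sqrt N$. Also, $\Omega_i$ lies in an arc of length $CD$, which by Taylor's formula is within Hausdorff distance $C(1+D^2/N)$ of a straight segment. Since $p_i$ is the centroid, it follows that
\[
\operatorname{dist}(p_i,\Omega)\le C\min\{\sqrt N,\,1+D^2/N\}\le C(1+DN^{-1/4})\le D/2 .
\]
Choose $q_1\in\Omega$ with $|q_1-p_i|\le D/2$, and an arc $W$ of length $CD$ that contains $q_0$ and $q_1$.

The function $\phi(q)=\min_j(|q-p_j|^2-\psi_j)$ satisfies $\phi(q_0)-\phi(q_1)\ge\frac34D^2$. Its gradient on $\Omega_j$ is $2(q-p_j)$, so it varies by at most $CD$ along any normal bar. Hence $\phi$ varies by at least $D^2/2$ along each curve $z=tw(s)$ in $W$, for $0<t<1$. Integration in $t$ gives $\int_W|\nabla\phi|\ge cD^2$. As $W$ has area at most $CD$, the Cauchy--Schwarz inequality gives $\int_W|\nabla\phi|^2\rho\ge cD^3$. Thus the subregions that meet $W$ cost at least $cD^3$ in total.

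Their union lies in an arc of length $CD$, so there are at most $CD$ of them. Recut this union by normal bars into the same number of equal workloads. The new parts lie in consecutive arcs of lengths $R_j$ with $\sum_jR_j\le CD$, and they cost at most $C\sum_j(R_j+1)^2\le CD^2$. Optimality yields $cD^3\le CD^2$.
\end{proof}

A \emph{ground state at $s$} is a tiling of the strip $\R\times[0,w(s)]$, with density $\varrho(s,z)$, by compact convex cells of workload $\bar a$ and diameter at most $C$. It is required that every finite family of cells, with agents at the centroids, be optimal for its union.

\begin{lemma}\label{lem:limit}
Take optimal configurations along a sequence $N\to\infty$, and parameters $s^N\to s$. View them in the frames with origin $N\gamma(s^N)$ and axes $\gamma'(s^N)$, $\n(s^N)$. Along a subsequence, the convex hulls of the subregions converge locally, in Hausdorff distance, to the cells of a ground state at $s$. The corresponding workload densities converge in $L^1$.
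\end{lemma}

\begin{proof}
On bounded sets, the boundary curves and the density converge smoothly to those of the strip. By Lemmas~\ref{lem:power} and~\ref{lem:bounded}, the hulls have disjoint interiors, bounded diameters and areas bounded below. Only boundedly many meet a given ball, so Blaschke's selection theorem and a diagonal argument produce a limiting tiling of the strip. Each subregion is the intersection of its hull with $\Omega$, up to a null set, which gives the $L^1$ convergence. Every finite family of subregions is optimal for its union, and this passes to the limit by Lemma~\ref{lem:power}.
\end{proof}

\begin{lemma}\label{lem:ground}
Consider a ground state at $s$, and omit $s$ from the notation. Put $f=a(\ell^2/12+\sigma^2)$, and let $F_R$ be the cost per unit length incurred in a piece of the strip of length $R\ge1$. The following claims hold, with constants independent of $s$.
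\begin{itemize}
\item[1)] $F_R\le f-c(\beta^2-1)^++C/R$. If $\beta\le1$, then also $F_R\ge f-C/R$.
\item[2)] If $\beta<1$, every cell is a rectangle $[x,x+\ell]\times[0,w]$.
\item[3)] If $\beta>1$, some cell misses one of the two boundary lines.
\end{itemize}
\end{lemma}

\begin{proof}
Rescale so that $\ell=a=1$, and center $z$ at its mean. Index the cells $A_k$, $k\in\Z$, so that the first coordinates of their centroids $p_k=(x_k,h_k)$ are nondecreasing. By Lemma~\ref{lem:power}, two cells $A_j$ and $A_k$ are separated by a line perpendicular to $p_k-p_j$, and this vector points to the side of $A_k$. If $x_j<x_k$, then $A_j$ lies to the left of $A_k$ in every horizontal slice. If $x_j=x_k$, the two cells share at most one slice. For almost every $z$, the slices are therefore consecutive, possibly degenerate, intervals $[b_{k-1}(z),b_k(z)]$.

The point $(b_k(z),z)$ belongs to a cell of index at most $k$ and to a cell of index greater than $k$, so $|b_k-x_k|\le C$. After a translation, $\E b_k=k$. The cells then have the form \eqref{walls}, with $|\eta_k|\le K$ for a fixed integer $K\ge1$, and \eqref{hyp} holds.

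For $j-i\ge2K$, recut $A_{i+1}\cup\dots\cup A_j$ using
\[
\tilde\eta_k=\Big(1-\frac{k-i}{K}\Big)^+\eta_i+\Big(1-\frac{j-k}{K}\Big)^+\eta_j,\qquad i\le k\le j .
\]
These functions are admissible in Lemma~\ref{lem:cost} and leave $\Phi_i$ and $\Phi_j$ unchanged. Optimality gives
\begin{equation}\label{compare}
\sum_{k=i+1}^je_k\le K(v_i+v_j)\le C .
\end{equation}
If $\beta>1$, use instead the zigzag \eqref{zigzag} with $\varepsilon=1/(2w)$ for the indices $i+K<k<j-K$. This gives
\begin{equation}\label{compare2}
\sum_{k=i+1}^je_k\le C-c(\beta^2-1)(j-i).
\end{equation}
If $\beta\le1$, then \eqref{excess} and Lemma~\ref{lem:key} give $\sum_{k=i+1}^je_k\ge-C$. A piece of length $R$ differs by a bounded workload from a union of $R+O(1)$ consecutive cells, so Claim 1) follows from Lemma~\ref{lem:cost}.

For Claim 2), put $V_k=\|\eta_k-\eta_{k-1}\|^2$. By \eqref{excess} and \eqref{compare},
\begin{equation}\label{rigid}
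\sum_{k=i+1}^jg_k+(1-\beta^2)\sum_{k=i+1}^jV_k\le4K(v_i+v_j).
\end{equation}
Part 3) of Lemma~\ref{lem:key} implies $\sum_{k\in\Z}V_k<\infty$. Since $v_k-v_{k-1}=\langle\eta_k-\eta_{k-1},\eta_k+\eta_{k-1}\rangle$, we have
\[
g_k\ge(1-V_k)\|\eta_k+\eta_{k-1}\|^2 .
\]
Thus \eqref{rigid} shows that $\|\eta_k+\eta_{k-1}\|^2$ is summable too, and $v_k\to0$ as $|k|\to\infty$. Let $i\to-\infty$ and $j\to\infty$ in \eqref{rigid}. The first sum is eventually nonnegative by part 2) of Lemma~\ref{lem:key}, and the right side tends to zero. Hence all $V_k$ vanish, and so do all $\eta_k$.

For Claim 3), suppose that every cell meets both boundary lines. By convexity, all its interior slices have positive length. The graph of $b_k$ then lies on the line that separates $A_k$ from $A_{k+1}$, which means that $d_k\eta_k=-(h_{k+1}-h_k)z$. Therefore
\[
d_kv_k=-(h_{k+1}-h_k)\,\E[z\eta_k].
\]
Sum both sides by parts over $i<k\le j$, using the definitions of $d_k$ and $h_k$. The result is
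\[
\sum v_k-\tfrac12\sum(v_k-v_{k-1})^2=\sum h_k^2+O(1).
\]
Consequently $\sum e_k=\frac14\sum(v_k-v_{k-1})^2+O(1)\ge-C$, which contradicts \eqref{compare2}.
\end{proof}

\subsection{Global optimality of partition bars}

\begin{theorem}\label{th:flat}
In a straight periodic corridor with $\beta\le1$, every balanced configuration satisfies
\[
J\ge N\ell\Big(\frac{\ell^2}{12}+\E|z|^2\Big).
\]
Equality holds for equally spaced perpendicular cuts with the agents at the centroids, and only for these if $\beta<1$. If $\beta>1$ and $N$ is even, arbitrarily small tilts of these cuts lower the cost while preserving the workloads.
\end{theorem}

\begin{proof}
Take $\ell=1$. Given a balanced configuration, let $\lambda_k(z)$ be the measure of the slice of $\Omega_k$ at $z$. The transverse part of the cost depends on the partition only through these functions. We keep them fixed and minimize the longitudinal part.

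For points $x_1,\dots,x_N$ of the circle $\R/N\Z$ and for each $z$, consider the least quadratic cost of assigning to them sets of measures $\lambda_1(z),\dots,\lambda_N(z)$. Its mean $L(x_1,\dots,x_N)$ is continuous, so we may choose the points to minimize $L$. Relabel and lift them to a nondecreasing sequence with $x_{k+N}=x_k+N$.

Optimal transport on a circle lifts to a monotone map of the line~\cite{del10}. Indeed, by duality $x$ is assigned to an index $k\in\Z$ that minimizes $(x-x_k)^2-\psi_k$ for some periodic weights, and the minimizing $x_k$ is nondecreasing in $x$. Coincident points may share their interval in the order of their indices. Hence the least cost at $z$ equals
\[
\sum_{k=1}^N\int_{b_{k-1}(z)}^{b_k(z)}(x-x_k)^2dx,\qquad b_k-b_{k-1}=\lambda_k .
\]
Every choice of $b_0$ in this expression bounds the least cost from above. So $b_0(z)$ is the minimizer of a strictly convex quadratic, and it is bounded and measurable.

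After a translation, $\eta_k=b_k-k$ is $N$-periodic and has mean zero. Each $x_k$ is the longitudinal centroid of the set \eqref{walls}, since otherwise moving it there would lower $L$. These centroids are thus ordered, and \eqref{hyp} holds. Lemmas~\ref{lem:key} and~\ref{lem:cost} give
\[
J\ge N\big(\tfrac1{12}+\E|z|^2\big)+\tfrac14(1-\beta^2)\sum_{k=1}^N\|\lambda_k-1\|^2 .
\]
Perpendicular cuts attain the first term. If $\beta<1$, equality forces $\lambda_k=1$ almost everywhere. A slice of measure one has longitudinal cost at least $\frac1{12}$, with equality only for the interval centered at its agent, and uniqueness follows. The last assertion is \eqref{zigzag}.
\end{proof}

\begin{theorem}\label{th:annulus}
For a slender annulus \eqref{region}, the following claims hold.
\begin{itemize}
\item[1)] If $\beta^*<1$ and $N$ is large, every optimal partition is cut out by $N$ disjoint bars. Their angles with the local normals tend to zero uniformly as $N\to\infty$.
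\item[2)] If $\beta^*>1$ and $N$ is large, every optimal partition has a subregion that misses one of the boundary curves. In particular, no partition by disjoint cuts between the two curves, straight or curved, is optimal.
\item[3)] If $\beta^*\le1$, then $J^\perp/J^*\to1$. If $\beta^*>1$, then $\liminf_{N\to\infty}J^\perp/J^*>1$.
\end{itemize}
\end{theorem}

\begin{proof}
For Claim 1), take any sequence of optimal configurations with $N\to\infty$ and one subregion from each, and apply Lemma~\ref{lem:limit} at that subregion. By Lemma~\ref{lem:ground}, the limit consists of rectangles. Near the common side of two adjacent rectangles, $\Omega$ is eventually covered by the two corresponding subregions alone. These are separated by a line, which converges to the line of the common side. Since the boundary curves converge in $C^1$, their interface is a single bar whose angle with the normal tends to zero. Along the subsequence, the chosen subregion is therefore exactly the part of $\Omega$ between two such bars. As the sequence was arbitrary, this holds for all subregions once $N$ is large.

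If Claim 2) failed for infinitely many $N$, Lemma~\ref{lem:limit} at a point with $\beta(s)>1$ would give a ground state whose cells all meet both boundary lines. This contradicts Lemma~\ref{lem:ground}.

For Claim 3), balanced normal bars give subregions uniformly close to rectangles, so $J^\perp/N\to\int_0^1f\,ds$. For an optimal configuration, let $F_{N,R}(s)$ be the cost incurred in the arc of length $R<N$ centered at $s$, divided by $R$. These functions are uniformly bounded by Lemma~\ref{lem:bounded}, and $J^*/N=\int_0^1F_{N,R}\,ds$. By Lemma~\ref{lem:limit}, every limit point of $F_{N,R}(s)$ obeys Claim 1) of Lemma~\ref{lem:ground}. Apply Fatou's lemma and then let $R\to\infty$. This yields
\[
\limsup_{N\to\infty}\frac{J^*}N\le\int_0^1\big[f-c(\beta^2-1)^+\big]ds,
\]
and also $\liminf J^*/N\ge\int_0^1f\,ds$ when $\beta^*\le1$.
\end{proof}

\subsection{Design of the distributed coverage controller}
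By Lemma~\ref{lem:power}, an optimal bar is perpendicular to the segment between the two adjacent centroids. Normal bars generally lack this property, so we let them tilt without changing the workloads.

Use Cartesian coordinates $(x,z)$ with origin $N\gamma(s)$ and axes $\gamma'(s)$, $\n(s)$. For small $\tau$, let $\xi(s,\tau)$ be the bar near the origin on the line $x=x_0+\tau z$. The offset $x_0$ is chosen so that the signed workload between this bar and the normal bar at $s$ is zero. Fix a small $\delta>0$. Agent $i$ stores $(s_i,\tau_i)$ and uses the bar $\xi(s_i,\hat\tau_i)$, where
\begin{equation}\label{clip}
\hat\tau_i=[\tau_i]_{\sqrt\delta\,\min\{m_{i-1},m_i\}} .
\end{equation}
Its subregion $\Omega_i$ lies between bars $i$ and $i+1$, has the same workload $m_i$ as for normal bars, and has centroid $\bar q_i$. The variable $s_i$ follows \eqref{slide}, and the tilt follows
\begin{equation}\label{tilt}
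\dot\tau_i=\kappa_\tau\big([T_i]_\delta-\tau_i\big),\qquad
T_i=-\frac{(\bar q_i-\bar q_{i-1})\cdot\n(s_i)}{\max\{(\bar q_i-\bar q_{i-1})\cdot\gamma'(s_i),\ \delta\}} .
\end{equation}
For navigation, give the interior of $\Omega$ the lifted coordinates $\chi=(s,z/w(s))\in\R\times(0,1)$ from \eqref{region}. The input $u_i$ is defined by
\begin{equation}\label{move}
\frac{d}{dt}\chi(p_i)=\kappa_p\big(\chi(\bar q_i)-\chi(p_i)\big)
\end{equation}
when $\bar q_i$ is interior to $\Omega_i$, and $u_i=0$ otherwise. All gains are arbitrary positive numbers. Each agent needs only its own subregion and data from its two neighbors.

\begin{theorem}\label{th:control}
Consider a slender annulus with $\beta^*<1$. Fix $\delta>0$ sufficiently small, and let $N$ be sufficiently large. Start \eqref{slide} and \eqref{clip}--\eqref{move} from any $s_1<\dots<s_N<s_1+1$, any $|\tau_i|\le\delta$, and any interior positions.
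\begin{itemize}
\item[1)] The bars never meet, the agents never reach $\partial\Omega$, and the system converges exponentially to a balanced configuration, at a rate that may depend on $N$.
\item[2)] Every optimal configuration is an equilibrium, up to relabeling. For every $k$, the limiting cost satisfies
\[
J^*\le J\le J^*+C_kN^{-k},
\]
where $C_k$ is independent of $N$ and of the initial state.
\item[3)] If $\gamma$ is a circle and $w$, $\varrho$ do not depend on $s$, the limit consists of equal sectors. These are exactly the optimal partitions, so $J=J^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $M(s)$ be the workload between the normal bars at $0$ and $s$, so that $cN\le M'\le CN$. By \eqref{slide},
\[
\dot m_i=\kappa_sM'(s_{i+1})(m_{i+1}-m_i)-\kappa_sM'(s_i)(m_i-m_{i-1}).
\]
As in \cite{zhai23,zhai26}, this is a consensus flow on a ring, with symmetric weights bounded above and below. Hence $\min_im_i$ does not decrease, the workloads equalize exponentially, and the $s_i$ converge exponentially. The bound $|\tau_i|\le\delta$ is preserved by \eqref{tilt}.

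The bar $\xi(s,\tau)$ meets the normal bar at $s$, so its points have parameters within $C|\tau|/N$ of $s$. Since $s_{i+1}-s_i\ge cm_i/N$, the rule \eqref{clip} keeps the bars disjoint when $\delta$ is small. After a finite time, $|m_i-\bar a|\le\delta$ for all $i$. From then on $\hat\tau_i=\tau_i$, and the subregions are close to rectangles. In particular, each $\bar q_i$ is interior to $\Omega_i$, and the maximum in \eqref{tilt} equals its first entry.

Put $\epsilon=1/N$. Near $N\gamma(s)$, the region is parametrized, up to translation, by
\[
(x,z)\mapsto x\int_0^1\gamma'(s+t\epsilon x)\,dt+z\,\n(s+\epsilon x),\qquad 0\le z\le w(s+\epsilon x).
\]
This map and the density are smooth in all variables, including at $\epsilon=0$. Workload is strictly monotone in the offset of a bar, with a derivative bounded away from zero. The implicit function theorem therefore gives
\[
T_i=T(\epsilon,s_i,m_{i-1},m_i,\tau_{i-1},\tau_i,\tau_{i+1})
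\]
for one smooth function $T$ that does not depend on $N$. Likewise, the cost of $\Omega_i$ about its centroid is a fixed smooth function of these variables.

At $\epsilon=0$ and $m_{i-1}=m_i=\bar a$, the region is a straight strip. After rescaling it to $\ell=1$ and centering $z$, the bars correspond to $\eta_i=\tau_iz$ in Lemma~\ref{lem:cost}. That lemma gives
\[
T_i=\tfrac14\beta(s_i)^2\,(2\tau_i-\tau_{i-1}-\tau_{i+1})+O(|\tau|_\infty^3).
\]
Thus, for small $\delta$ and large $N$, the map $\tau\mapsto(T_i)_i$ is Lipschitz on $[-\delta,\delta]^N$ in the maximum norm, with constant $\theta=(1+(\beta^*)^2)/2<1$. For balanced $s_i$ its value at $\tau=0$ is $O(1/N)$. It then maps the cube into itself and has a unique fixed point, of size $O(1/N)$.

Let $\tau^\infty$ be the fixed point for the limiting $s_i$. By \eqref{tilt}, the upper right derivative of $|\tau-\tau^\infty|_\infty$ is eventually at most $-\kappa_\tau(1-\theta)|\tau-\tau^\infty|_\infty$ plus an exponentially decaying term. So the tilts and the centroids converge exponentially. Equation \eqref{move} preserves the convex set $\R\times(0,1)$ and drives each agent exponentially to its limiting centroid. This proves Claim 1).

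By Theorem~\ref{th:annulus}, an optimal partition consists of nearly normal bars. Each of them equals $\xi(s_i,\tau_i)$ with $|\tau_i|\le\delta$, where $s_i$ is the normal bar that cuts off the same workload. By Lemma~\ref{lem:power} it is perpendicular to $\bar q_i-\bar q_{i-1}$, that is, $\tau_i=T_i$. Hence every optimal configuration is an equilibrium. It remains to compare the costs of the equilibria.

Let $S$ be the inverse of $s\mapsto M(s)/M(1)$. It depends smoothly on $\epsilon$, up to $\epsilon=0$. The balanced placements are $s_i=S(\vartheta+i/N)$ with a phase $\vartheta\in\R/\Z$, and each phase has one fixed point $\tau(\vartheta)$, smooth in $\vartheta$. Differentiating the fixed-point equation $k$ times gives
\[
|\tau^{(k)}|_\infty\le\theta\,|\tau^{(k)}|_\infty+C_k ,
\]
where, by induction on $k$, the constant $C_k$ does not depend on $N$. Here we use that each $T_i$ involves only three tilts.

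By uniqueness of the fixed point, shifting $\vartheta$ by $1/N$ merely shifts the labels. The cost of the $i$-th subregion is therefore $H(\vartheta+i/N)$, where $H$ is $1$-periodic and each derivative of $H$ is bounded uniformly in $N$. In terms of the Fourier coefficients of $H$, the equilibrium cost is
\[
J(\vartheta)=\sum_{i=1}^NH(\vartheta+i/N)=N\sum_{l\in\Z}\hat H(lN)\,e^{2\pi\sqrt{-1}\,lN\vartheta}.
\]
Since $|\hat H(l)|\le C_k|l|^{-k-1}$ for $l\ne0$, the oscillation of $J(\vartheta)$ is at most $C_kN^{-k}$ for every $k\ge1$. As $J^*=\min_\vartheta J(\vartheta)$, Claim 2) follows.

Under rotational symmetry, reflection in a bar shows that equal sectors satisfy $T_i=0$. They are thus the only equilibria, and they all have the same cost. This proves Claim 3).
\end{proof}

\begin{remark}
When $\beta^*<1$, the sides of every equilibrium subregion are $C^1$-close to those of a rectangle, so the whole subregion is visible from its centroid. Confining the agents to $\Omega$ and replacing $|q-p_i|$ by the length of a shortest path in $\Omega$ leaves the cost of these equilibria unchanged and lowers no other cost. Claim 1) of Theorem~\ref{th:annulus} and Theorem~\ref{th:control} therefore also hold for the obstacle-avoiding cost.
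\end{remark}

\section{Case Study}\label{sec:case}
Consider a uniform density in a band of constant width $w$. Then $\sigma^2=w^2/12$, and the threshold is $w=\sqrt3\,\ell$. In a straight periodic corridor of exactly this width, with $N$ even, \eqref{zigzag} shows that alternating tilts cost nothing. The optimal rectangles deform through optimal trapezoids into optimal equilateral triangles, at which point neighboring bars touch.

For a circular annulus with inner circumference $N$ and fixed width $w$, we have $\ell=1$. By Theorems~\ref{th:annulus} and~\ref{th:control}, equal sectors solve \eqref{opt} exactly for all large $N$ if $w<\sqrt3$, and for no large $N$ if $w>\sqrt3$. Small teams and thick annuli are covered by the following explicit condition, whose admissible width is asymptotically smaller than the sharp one by a factor $\sqrt6$.

\begin{proposition}
Let the density be uniform on $1-\omega\le|q|\le1+\omega$, with $0<\omega<1$. If $N\ge3$ and $\omega\le\tan(\pi/N)/\sqrt2$, then $N$ equal sectors, with the agents at their centroids, solve \eqref{opt}.
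\end{proposition}

\begin{proof}
Minimizing $J$ amounts to maximizing $\sum_i|\bar q_i|^2$. Put $\alpha=\pi/N$, and let $\langle\cdot\rangle$ be the average over $r\in[1-\omega,1+\omega]$. Suppose that a subregion meets the circle of radius $r$ in angular measure $2\varphi(r)$. Balance means $\langle r(\varphi-\alpha)\rangle=0$. Among subsets of a circle with given measure, an arc has the largest first moment, so
\[
|\bar q_i|\le P:=\langle r^2\sin\varphi\rangle/\alpha .
\]
A sector attains $P_0=\langle r^2\rangle\sin\alpha/\alpha$. Write $P-P_0=X-Y$, where $X=\langle r^2(\varphi-\alpha)\rangle\cos\alpha/\alpha$. Concavity gives $\sin(\alpha+t(\varphi-\alpha))\ge(1-t)\sin\alpha$ for $0\le t\le1$, so Taylor's formula yields
\[
Y\ge\frac{\sin\alpha}{3\alpha}\langle r^2(\varphi-\alpha)^2\rangle .
\]
By balance, $r^2$ may be replaced with $(r-1)r$ in $X$. Since $\langle(r-1)^2\rangle=\omega^2/3$, the Cauchy--Schwarz inequality gives
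\[
X^2\le\omega^2\cot^2\!\alpha\;P_0Y\le P_0Y/2 .
\]
If $Y\le P_0/2$, then $|X|+Y\le\sqrt{2P_0Y}$. If $Y>P_0/2$, then $0\le Y-X\le P_0$, because $P\ge0$. In both cases $(X-Y)^2\le2P_0Y$, that is, $P^2\le P_0^2+2P_0X$. The functions $\varphi$ of the $N$ subregions add up to $\pi$, so their terms $X$ add up to zero. Hence $\sum_i|\bar q_i|^2\le NP_0^2$.
\end{proof}

For example, with six agents the unmodified law \eqref{slide} produces a globally optimal partition of every uniform circular annulus whose inner radius is at least $0.43$ times its outer radius.

\section{Conclusion}\label{sec:con}
For the quadratic cost and large teams in smooth slender annuli, the ratio $2\sigma/\ell$ determines whether circumferential coverage is the right architecture. When it stays below one, the global minimizers are bar partitions, and a nearest-neighbor law attains their cost to all orders in $1/N$. When it exceeds one somewhere, no bar partition is optimal. The required team size comes from a compactness argument and is not explicit. The shape of the minimizers for $\beta^*\ge1$, and the avoidance of collisions between agents during the transient, are left open.

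\end{document}
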